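\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\KL}{\operatorname{KL}}

\title{Necessary and Sufficient Conditions on the Density Ratio\\ for Two-Sample Conditional Distribution Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether the equality of two conditional distributions can be tested when the only prior information is a model for the density ratio of the covariates. For every model and every fixed alternative, we find the fastest exponential rate at which a valid $p$-value can decrease, and we attain it with a single test. When this rate is zero, no test has power above its level at any sample size. All alternatives with a given covariate law are detectable exactly when the model is a Glivenko--Cantelli class for that law. For convex models of bounded ratios, we prove that departures of order $n^{-1/2}$ are detectable if and only if the ratio can be learned at rate $n^{-1/4}$. Nothing is assumed about the covariate law or the conditional law of the response. For nonconvex models the same equivalence holds up to logarithmic factors, and an example shows that a logarithm is needed.
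\end{abstract}

\section{Introduction}

Let $(X,Y)$ be a covariate and a response, observed in two populations with laws $P_1$ and $P_2$. The covariate shift hypothesis is
\begin{equation}\label{eq:null}
H_0:\quad P_1(\cdot\mid X)=P_2(\cdot\mid X)\quad\text{almost surely}.
\end{equation}
The covariate laws may differ, and their density ratio $g=dP_{2,X}/dP_{1,X}$ is a nuisance parameter. We ask what must be known about $g$ in order to test \eqref{eq:null} when nothing else is known.

\paragraph{Example 1: Reweighting a training sample.}
Importance weighting is justified by \eqref{eq:null}. An analyst who uses it has already chosen a model for $g$, usually a family of classifiers. The question is whether this model suffices to check the hypothesis.

\paragraph{Example 2: Comparing two environments.}
If the populations are treated and untreated units, a model for $g$ is a model for the propensity score. The question is then which propensity models permit a test of no effect without an outcome model.

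\medskip
Without any model, no test has nontrivial power for continuous covariates \cite{SP,LCK}. With a known ratio, exact tests are available \cite{CFJL}, and approximate ones exist in regular parametric models \cite{BJ}. Hu and Lei \cite{HL} proposed a weighted conformal rank-sum test in which $g$ is fitted by a classifier. It is valid for every conformity score when the error of the fitted ratio is $o_P(n^{-1/2})$, and otherwise needs a condition linking that error to the score. They suggest that the accuracy of the classifier can be checked from data. Later work asks instead for a product of two estimation errors to be small \cite{CL}, or models the conditional distributions themselves \cite{JZYS}. These results leave open which models of $g$ are sufficient on their own.

We answer this question in three parts. First, Theorem~\ref{thm:fixed} solves the problem for fixed alternatives. Any model behaves exactly like a union of bands, each of which bounds the probability of belonging to the second population. An alternative inside a band cannot be detected. For every other alternative, the optimal exponent is its Kullback--Leibler distance to the nearest band. Second, Corollary~\ref{cor:gc} shows that universal power is equivalent to the Glivenko--Cantelli property. At a given ratio in the model, it is equivalent to the possibility of certifying the accuracy of a classifier from data. Third, Theorem~\ref{thm:local} shows that, for convex models,
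\[
\text{testing at rate } n^{-1/2}\text{ is possible}
\iff
\text{learning } g \text{ at rate } n^{-1/4}\text{ is possible}.
\]
The response regression need not be estimable at all.

\paragraph{Related work.}
The two extreme cases of Theorem~\ref{thm:fixed} are known. The unrestricted model gives the hardness theorem \cite{SP,LCK}, and a known ratio gives conditional mutual information as the optimal growth rate \cite{GHL}. Our universal test combines the likelihood ratios of \cite{GHL} with minimization over the null, as in \cite{WRB}. The converse uses a resampling construction familiar from \cite{SP,Barber}. Our bands refine the shattering criterion in Talagrand's description of Glivenko--Cantelli classes \cite{Tal}. A single band is a sensitivity model in the sense of \cite{Tan}; exponents of sensitivity analyses are studied in \cite{Ros}.

The estimator behind Theorem~\ref{thm:local} uses balancing weights. Such weights are known to give root-$n$ inference with one unrestricted nuisance function under sparsity \cite{AIW,WS} or Donsker conditions \cite{HW}. Related second-order bounds for the partially linear model appear in \cite{Gu}. Our priors are modeled on the lower bounds for H\"older classes in \cite{RTLV}. What is new, to our knowledge, is the exact condition, which is weaker than the usual entropy condition for Donsker classes, and its necessity for general models. Our tests use the model itself, so they do not conflict with lower bounds for methods given only black-box estimates \cite{BKW}. A computational equivalence between learning and refutation, similar in spirit, is proved in \cite{KL}.

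\section{Background}

\subsection{Problem formulation}

Let $\mathcal X$ and $\mathcal Y$ be Polish spaces, with $\mathcal Y$ containing at least two points. We use the pooled formulation, in which population membership is random. The data are iid copies $(Z_i,A_i)_{i\le n}$ of $(Z,A)\sim P$, where $Z=(X,Y)$ and $A\in\{0,1\}$ indicates the second population. Write $\mu$ for the law of $X$, and put
\[
\pi_P(x)=P(A=1\mid X=x),\qquad \eta(z)=P(A=1\mid Z=z).
\]
The odds $\pi_P/(1-\pi_P)$ are a constant multiple of $g$, and $H_0$ says that $\eta(Z)=\pi_P(X)$ almost surely.

A \emph{model} is a nonempty class $\G$ of Borel functions $\mathcal X\to[0,1]$. The null family $\mathcal P_0$ consists of all laws with $\eta(Z)=\pi(X)$ almost surely for some $\pi\in\G$. The law of $Z$ is unrestricted. A possibly randomized test has level $\alpha$ if it rejects with probability at most $\alpha$ throughout $\mathcal P_0$. A $p$-value $U$ is valid if $P(U\le t)\le t$ for all $t\in[0,1]$ and $P\in\mathcal P_0$. We fix $\alpha\in(0,1/2)$.

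For $x\in\mathcal X^k$, let $\G[x]$ be the closure of $\{(\pi(x_1),\dots,\pi(x_k)):\pi\in\G\}$. The following assumption is in force throughout and serves to ensure measurability.

\begin{assumption}
There is a countable $\G_0\subset\G$ with $\G_0[x]=\G[x]$ for every finite tuple $x$.
\end{assumption}

\subsection{Learning a density ratio}\label{sec:facts}

The learning rate $\varepsilon_n$ of the model is defined by
\[
\varepsilon_n^2=\inf_{\hat\pi}\ \sup_{\mu,\ \pi\in\G}\E\|\hat\pi-\pi\|_{L^2(\mu)}^2,
\]
where $\hat\pi$ is computed from $(X_i,A_i)_{i\le n}$.

The fat-shattering dimension $\fat(\gamma)$ is the supremum of the $d$ for which there are points $x_1,\dots,x_d$ and levels $t_1,\dots,t_d$ with the following property. For every $\sigma\in\{\pm1\}^d$, some $\pi\in\G$ has $\sigma_j\{\pi(x_j)-t_j\}\ge\gamma$ for all $j$. The uniform entropy $\mathcal H(\gamma)$ is the supremum, over finitely supported $\mu$, of the log covering number of $\G$ in $L^2(\mu)$ at radius $\gamma$. Let
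\[
\mathfrak R_n=\sup_{x\in\mathcal X^n}\E\sup_{\pi\in\G}\Big|\frac1n\sum_i\sigma_i\pi(x_i)\Big|,
\]
with iid random signs $\sigma_i$. We use four known facts.

\begin{enumerate}
\item[(F1)] Every function class has $\fat(\gamma)\le 8\mathcal H(\gamma/2)$, by the Varshamov--Gilbert bound. For classes bounded by one and $\gamma<1$, $\mathcal H(\gamma)\le C\fat(c\gamma)\log(2/\gamma)$ with absolute constants \cite{MV}.
\item[(F2)] If $\fat(\gamma)=O(\gamma^{-2})$, then $\mathcal H(\gamma)=O(\gamma^{-2})$ \cite{RV}.
\item[(F3)] If $\mathcal H(\gamma)=O(\gamma^{-2})$, then $\varepsilon_n^2=O(n^{-1/2})$. This is the bound of \cite{RST} for well-specified regression.
\item[(F4)] Chaining gives $\mathfrak R_n\le\inf_{0<t<1}\{4t+Cn^{-1/2}\int_t^1\sqrt{1+\mathcal H(\gamma)}\,d\gamma\}$. Least squares, with symmetrization and contraction, gives $\varepsilon_n^2\le C(\mathfrak R_n+n^{-1/2})$.
\end{enumerate}

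\section{Tests based on a model for the density ratio}

\subsection{What a model fails to exclude}

Suppose that the model can interpolate, on any sample, an arbitrary choice between two values $\ell(X_i)$ and $u(X_i)$. That choice can be made to depend on $Y_i$, so a function of $X$ alone can imitate a function of $(X,Y)$.

\begin{definition}
A pair of Borel functions $\ell\le u$ from $\mathcal X$ to $[0,1]$ is a \emph{$\mu$-shattered band} if, for every $k$ and $\mu^k$-almost every $x$,
\[
\prod_{i=1}^k\{\ell(x_i),u(x_i)\}\subset\G[x].
\]
It is \emph{degenerate} if $\ell=u$ almost everywhere.
\end{definition}

Each $\pi\in\G$ gives the degenerate band $(\pi,\pi)$. Let $\kl(p,r)$ be the Kullback--Leibler divergence of $\mathrm{Ber}(p)$ from $\mathrm{Ber}(r)$, and define
\begin{equation}\label{eq:D}
D(P)=\inf_{(\ell,u)}\ \E_P\min_{\ell(X)\le r\le u(X)}\kl\{\eta(Z),r\},
\end{equation}
where the infimum is over $\mu$-shattered bands.

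\subsection{A universal $p$-value}

Fix a sequence $s_1,s_2,\dots$ of bounded continuous scores on $\mathcal X\times\mathcal Y$ that is dense in $L^1$ of every Borel law. One may take the rational vector lattice generated by the constant one and the truncated distances to a dense sequence of points. Set
\begin{equation}\label{eq:E}
E_n=\inf_{\pi\in\G}\sum_{j=1}^n2^{-j}\prod_{i=1}^n
\frac{e^{A_is_j(Z_i)}}{1-\pi(X_i)+\pi(X_i)e^{s_j(Z_i)}},
\qquad U_n=\min(1,1/E_n).
\end{equation}
This requires no knowledge of $\mu$ or of the bands.

\subsection{A balancing test for a given score}

For local alternatives we fix a score $s(X,Y)\in[0,1]$, which may be fitted on a separate sample as in \cite{HL}. Replacing the response by its score, we take $\mathcal Y=[0,1]$. The departure from $H_0$ is measured by
\[
\Delta(P)=\E\,\mathrm{Cov}(A,Y\mid X)=\E[Y\{A-\pi_P(X)\}].
\]
It vanishes under $H_0$. For the score $s=\eta$ it equals $\E(\eta-\pi_P)^2$, which is positive under every alternative.

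Call $\G$ \emph{convex up to a link} if $\G=\{\psi\circ f:f\in\F\}$, where $\F$ is convex and takes values in a compact interval on which $\psi$ is twice continuously differentiable with $\psi'>0$. This includes convex models for the propensity, and bounded convex models for the odds or log odds. Any model can be enlarged to this form by taking its convex hull and the identity link.

\begin{algorithm}\label{alg}
Fix $f_0\in\F$. Let $L=\max\psi'$ and $m=\lfloor n/3\rfloor$.
\begin{enumerate}
\item Form three disjoint blocks of size $m$. On the first, fit an estimate $\hat f$ of $\psi^{-1}(\pi_P)$ with values in the domain of $\psi$. Call the other blocks $I$ and $J$.
\item Put $w_i=Y_i\psi'(\hat f(X_i))$ for $i\in I$. Let $v$ be the minimum-norm minimizer over $[-8L,8L]^J$ of
\[
B(v)=\sup_{h\in\F-\F}\frac1m\Big\{\sum_{i\in I}w_ih(X_i)-\sum_{j\in J}v_jh(X_j)\Big\}.
\]
\item With $\tilde A_i=\hat f(X_i)-f_0(X_i)+\{A_i-\psi(\hat f(X_i))\}/\psi'(\hat f(X_i))$, reject for large values of
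\[
\hat\Delta=\frac1m\Big\{\sum_{i\in I}w_i\tilde A_i-\sum_{j\in J}v_j\tilde A_j\Big\}.
\]
\end{enumerate}
\end{algorithm}

For the identity link the fitted function cancels. The critical value $B(v)+\{34\log(1/\alpha)/m\}^{1/2}$ then has level $\alpha$ at every sample size, by Lemma~\ref{lem:error}.

\section{Asymptotic properties}

\subsection{Fixed alternatives}

Our first theorem says that shattered bands are the only obstacle to testing, and it measures their effect exactly.

\begin{theorem}\label{thm:fixed}
For every model $\G$ and every law $P$, the infimum in \eqref{eq:D} is attained, and the following hold.
\begin{enumerate}
\item[(a)] The $p$-value \eqref{eq:E} is valid for every $n$, and $-n^{-1}\log U_n\to D(P)$ almost surely under $P$.
\item[(b)] Any valid $p$-values $U_n'$ satisfy $\limsup_n(-n^{-1}\log U_n')\le D(P)$ almost surely under $P$.
\item[(c)] $D(P)=0$ if and only if some $\mu$-shattered band has $\ell(X)\le\eta(Z)\le u(X)$ almost surely. In that case every level-$\alpha$ test has power at most $\alpha$ against $P$, for every $n$.
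\end{enumerate}
\end{theorem}

We therefore call $P$ \emph{detectable} if $D(P)>0$. Recall that $\G$ is $\mu$-Glivenko--Cantelli if $\sup_{\pi\in\G}|n^{-1}\sum_i\pi(X_i)-\int\pi\,d\mu|\to0$ in outer mean.

To formalize the checking of a classifier, consider fitted values $\hat\pi_1,\dots,\hat\pi_n$ and an error bound $\hat e_n$, computed from $(X_i,A_i)_{i\le n}$. We call them a \emph{certified fit} if
\[
P\Big\{\frac1n\sum_i|\hat\pi_i-\pi_P(X_i)|>\hat e_n\Big\}\le\alpha
\quad\text{for every } n \text{ and every } P \text{ with }\pi_P\in\G .
\]

\begin{corollary}\label{cor:gc}
Fix the covariate law $\mu$.
\begin{enumerate}
\item[(a)] Every $P$ violating $H_0$ is detectable if and only if $\G$ is $\mu$-Glivenko--Cantelli. In that case $D(P)=I(A;Y\mid X)$ whenever $\pi_P\in\G$. This is also the optimal exponent when $\pi_P$ is known.
\item[(b)] For a given $\pi\in\G$, the following are equivalent.
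\begin{enumerate}
\item[(i)] Every $P$ violating $H_0$ with $\pi_P=\pi$ is detectable.
\item[(ii)] Some certified fit has $\hat e_n\to0$ in probability under $(\mu,\pi)$.
\item[(iii)] No $\mu$-shattered band has both $\ell\le\pi\le u$ almost everywhere and $\mu(\ell<\pi<u)>0$.
\end{enumerate}
\end{enumerate}
\end{corollary}

Part (b) shows that the strategy of fitting and validating a classifier loses no generality. Whenever any valid test has universal power, such validation is possible.

\subsection{Local alternatives}

We now require the ratio to be bounded above and below.

\begin{assumption}\label{ass:overlap}
For some $b\in(0,1/2)$, all members of $\G$ take values in $[b,1-b]$.
\end{assumption}

Let $\mathcal Y=[0,1]$. The testing rate $\delta_n$ is the infimum of the $\delta>0$ for which some level-$\alpha$ test has power at least $1-\alpha$ against every $P$ with $\pi_P\in\G$ and $\Delta(P)\ge\delta$. The symbol $\tilde O$ hides a power of $\log n$ or of $\log(1/\gamma)$.

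\begin{theorem}\label{thm:local}
Suppose that Assumption~\ref{ass:overlap} holds.
\begin{enumerate}
\item[(a)] For every model,
\[
\delta_n\to0\iff\varepsilon_n\to0\iff\fat(\gamma)<\infty\text{ for all }\gamma>0.
\]
\item[(b)] For every model,
\[
\delta_n=\tilde O(n^{-1/2})\iff\varepsilon_n=\tilde O(n^{-1/4})\iff\fat(\gamma)=\tilde O(\gamma^{-2}).
\]
\item[(c)] If $\G$ is convex up to a link, then
\[
\delta_n=O(n^{-1/2})\iff\varepsilon_n=O(n^{-1/4})\iff\fat(\gamma)=O(\gamma^{-2}).
\]
Under these conditions Algorithm~\ref{alg}, with a rate-optimal $\hat f$, satisfies
\[
\sup_{P:\,\pi_P\in\G}\E|\hat\Delta-\Delta(P)|=O(n^{-1/2}).
\]
\end{enumerate}
\end{theorem}

The link between learning and fat shattering is classical \cite{ABCH}. The content of the theorem is that the same condition governs testing.

The condition in (c) allows the entropy integral to diverge, so empirical means over $\G$ need not converge uniformly at rate $n^{-1/2}$. Our proof needs only a one-sided statement: a function that is small on one block is small on the other, up to a constant factor. Lemma~\ref{lem:transfer} proves this without logarithmic loss, and convexity converts it into balancing weights. Convexity cannot be dropped.

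\begin{proposition}\label{prop:log}
There is a model satisfying Assumption~\ref{ass:overlap} with $\varepsilon_n=O(n^{-1/4})$ and $\delta_n\asymp n^{-1/2}\log n$.
\end{proposition}

\section{Examples}

\paragraph{Model A (unrestricted).}
Let $\G$ contain all continuous functions into $[0,1]$, and let $\mu$ be nonatomic. The band $(0,1)$ is shattered, so no alternative is detectable.

\paragraph{Model B (a ratio known within bounds).}
Let $\G=\{\pi:\ell_0\le\pi\le u_0\}$, with $\mu$ nonatomic. The band $(\ell_0,u_0)$ is shattered and contains every other shattered band. An alternative is detectable exactly when $\eta$ leaves this band with positive probability.

\paragraph{Model C (monotone).}
Let $\G$ consist of the Borel coordinatewise nondecreasing functions from $\mathbb R^p$ to $[0,1]$, with $p\ge2$. This class is Glivenko--Cantelli for every absolutely continuous $\mu$, because the upper sets are \cite{Blum}. For such covariates, \eqref{eq:E} attains the exponent of an oracle who knows the ratio. If instead $\mu$ is nonatomic and supported on the simplex $\sum_jx_j=1$, no two sample points are comparable. Then $(0,1)$ is shattered and nothing is detectable.

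\paragraph{Model D (smooth).}
Let the log odds lie in a H\"older ball of smoothness $\beta$ on $[0,1]^p$, so that $\fat(\gamma)\asymp\gamma^{-p/\beta}$. Root-$n$ testing, uniformly over all covariate and response laws, is possible if and only if $\beta\ge p/2$. The endpoint includes Lipschitz functions on the square, which do not form a Donsker class \cite{AKT}.

\paragraph{Model E (standard classifiers).}
If $\mathfrak R_n=O(n^{-1/2})$, the convex hull of $\G$ has $\fat(\gamma)=O(\gamma^{-2})$, since shattering $d$ points forces $\mathfrak R_d\ge\gamma$. Under Assumption~\ref{ass:overlap}, part (c) applies to the hull. This covers kernel logistic regression with a bounded kernel and bounded norm, and sigmoid networks of fixed architecture with bounded weights and inputs.

\section{Discussion}

The results describe what a model for the density ratio can and cannot deliver when validity is required for every covariate law. The null laws in the converse of Theorem~\ref{thm:fixed} have finite support, so further knowledge of the covariate law could make more alternatives detectable.

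We have not determined the testing rate for models too large for root-$n$ testing. If $\fat(\gamma)\asymp\gamma^{-p}$ with $p>2$, our bounds place $\delta_n$ between $n^{-2/(p+2)}$ and $n^{-1/p}$, up to logarithms. We also make no claim of computational efficiency, since both tests optimize over the model.

\appendix

\section{Auxiliary lemmas}

\subsection{Limits of fitted models}

Fix $P$. Let $\N$ be the set of laws $\nu$ of a pair $(Z,R)$, with $Z\sim P_Z$ and $R\in[0,1]$, such that iid draws from $\nu$ satisfy
\[
(R_1,\dots,R_k)\in\G[X_1,\dots,X_k]\quad\text{almost surely, for every }k.
\]
This set is nonempty, since one may take $R=\pi(X)$ with $\pi\in\G$. Let $Q_\nu$ be the law of $(Z,A)$ when $(Z,R)\sim\nu$ and $A\mid Z,R\sim\mathrm{Ber}(R)$.

\begin{lemma}\label{lem:compact}
The set $\N$ is weakly compact. Moreover, the following holds almost surely, simultaneously for all sequences $\pi_n\in\G$. The empirical measures $\nu_n$ of $(Z_i,\pi_n(X_i))_{i\le n}$ are tight, and all their limit points lie in $\N$.
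\end{lemma}

\begin{proof}
The function $\rho(x,r)=\inf_{\pi\in\G_0}\max_{i\le k}|\pi(x_i)-r_i|$ is Borel in $x$ and $1$-Lipschitz in $r$. It vanishes exactly when $r\in\G[x]$. Apply Lusin's theorem to $\rho(\cdot,r)$ for each rational $r$. For each integer $q\ge1$, this gives a compact $K_{kq}\subset\mathcal X^k$ with $\mu^k(K_{kq})\ge1-1/q$ such that $\rho$ is continuous on $K_{kq}\times[0,1]^k$. Hence
\[
C_{kq}=\{(z_i,r_i)_{i\le k}:x\in K_{kq},\ r\in\G[x]\}
\]
is closed.

Let $\mu_n$ be the empirical law of the covariates. Almost surely, the empirical law of the $Z_i$ converges weakly to $P_Z$, and $\mu_n^k(K_{kq})\to\mu^k(K_{kq})$ for all $k,q$, by the strong law for bounded V-statistics. This event does not involve $\pi_n$. On it, $(\nu_n)$ is tight and $\nu_n^k(C_{kq})=\mu_n^k(K_{kq})$.

If $\nu$ is a limit point, the product measures converge along the same subsequence. The portmanteau theorem gives $\nu^k(C_{kq})\ge1-1/q$ for all $k,q$, so $\nu\in\N$. The same argument applies to any sequence in $\N$, and proves compactness.
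\end{proof}

\begin{lemma}\label{lem:band}
For $\nu\in\N$, the minimum $\ell(x)$ and maximum $u(x)$ of the support of $R$ given $X=x$ form a $\mu$-shattered band. Conversely, let $(\ell,u)$ be $\mu$-shattered and let $\ell(X)\le\bar r(Z)\le u(X)$. Then some $\nu\in\N$ has $R\in\{\ell(X),u(X)\}$ and $\E(R\mid Z)=\bar r(Z)$. Consequently
\begin{equation}\label{eq:dual}
D(P)=\min_{\nu\in\N}\KL(P\|Q_\nu),
\end{equation}
and the infimum in \eqref{eq:D} is attained.
\end{lemma}

\begin{proof}
For almost every $x\in\mathcal X^k$, the product of the conditional laws of the $R_i$ gives mass one to the closed set $\G[x]$. That set therefore contains the product of their supports. For the converse, randomize between $\ell(X)$ and $u(X)$ with conditional mean $\bar r(Z)$.

We have $\KL(P\|Q_\nu)=\E\kl\{\eta(Z),\E_\nu(R\mid Z)\}$, and the inner minimum in \eqref{eq:D} is attained by clipping $\eta$ to $[\ell,u]$. The two infima thus agree. The map $\nu\mapsto Q_\nu$ is weakly continuous and relative entropy is weakly lower semicontinuous, so Lemma~\ref{lem:compact} gives a minimizer. Its band attains \eqref{eq:D}.
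\end{proof}

\begin{lemma}\label{lem:mix}
Let $\nu\in\N$. Let $(Z_i,R_i,A_i)_{i\le n}$ be iid, with $(Z_i,R_i)\sim\nu$ and $A_i\mid Z_i,R_i\sim\mathrm{Ber}(R_i)$. For each integer $M\ge n$ there are a random $P'\in\mathcal P_0$, with propensity $\pi'$, and a conditionally iid sample $(Z_i',A_i')$ from $P'$ such that, with probability at least $1-(n^2+n)/M$,
\[
(Z_i',A_i')=(Z_i,A_i)\quad\text{and}\quad|\pi'(X_i)-R_i|\le1/M\qquad\text{for all }i\le n.
\]
In particular, a test of any given level on $\mathcal P_0$ has that level under $Q_\nu$.
\end{lemma}

\begin{proof}
Draw $M$ iid atoms from $\nu$. Let $\pi'$ be the first member of $\G_0$ that matches their $R$-values within $1/M$. Under $P'$, choose $Z$ uniformly from the atoms and draw $A\sim\mathrm{Ber}(\pi'(X))$. This is a null law.

The $n$ chosen indices can be coupled with $n$ indices drawn without replacement, with disagreement probability at most $n^2/M$. The atoms at the latter indices are iid from $\nu$. Generating the two sets of labels from common uniform variables adds at most $n/M$ to the disagreement probability. For the last claim, let $M\to\infty$.
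\end{proof}

\subsection{Lower bounds from cubes}

Assumption~\ref{ass:overlap} holds in this subsection. A \emph{$(d,\gamma,\xi)$-cube} consists of distinct points $x_1,\dots,x_d$ and numbers $\ell_j,u_j\in[b,1-b]$ with $u_j-\ell_j\ge\gamma$, such that every vector in $\prod_j\{\ell_j,u_j\}$ is matched coordinatewise within $\xi$ by a member of $\G$.

\begin{lemma}\label{lem:cube}
Let $d$ be an integer with $1\le d\le\fat(\gamma)$.
\begin{enumerate}
\item[(a)] If $\G$ is convex up to a link, it has a $(d,\gamma,0)$-cube.
\item[(b)] In general, for every integer $q\ge1/\gamma$, it has a $(d',\gamma,1/q)$-cube with $d\ge d'\ge d/\log_2^2(2dq^2)-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\psi\circ f_\sigma$ be the shattering functions and $t_j$ the levels. For $a\in\mathbb R^d$, take $\sigma=\operatorname{sign}(a)$, with zeros assigned either sign. Then $\sum_ja_jf_\sigma(x_j)$ is at least the support function at $a$ of the box $\prod_j[\psi^{-1}(t_j-\gamma),\psi^{-1}(t_j+\gamma)]$. Hence the convex hull of the restrictions of the $f_\sigma$ contains this box.

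(b) We follow the counting argument of \cite{ABCH}. Round the $2^d$ shattering functions to a grid of $q$ values in $[b,1-b]$, with error at most $1/(2q)$. Any two rounded functions differ by at least $\gamma$ at some $x_j$. For a subfamily $V$, let $t(V)$ count the cubes with gaps at least $\gamma$ that it realizes exactly on subsets of the $x_j$, including the empty cube. Put $T=2dq^2$.

We claim that $|V|\ge T^k$ implies $t(V)\ge2^k$. This is clear for $k=0$. For $k\ge1$, form $T^k/2$ disjoint pairs. Mark each pair by a separating coordinate $j$ and its two values $\ell<u$. At least $T^{k-1}$ pairs share a mark. Let $V_\ell$ and $V_u$ be their lower and upper members. Cubes of these families do not involve $j$. A cube of either is a cube of $V$, and a cube of both extends along $j$ to a further cube of $V$. So $t(V)\ge t(V_\ell)+t(V_u)\ge2^k$.

There are at most $T^{d'}$ cubes of dimension at most $d'$. Taking $k=\lfloor d/\log_2T\rfloor$ gives the result.
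\end{proof}

\begin{lemma}\label{lem:lower}
There is $c\in(0,1)$, depending only on $b$ and $\alpha$, such that a $(d,\gamma,\xi)$-cube with $d\ge1$ has the following consequences.
\begin{enumerate}
\item[(a)] If $n\xi\le c$, then $\delta_n\ge c\min(\gamma,\sqrt d/n)$.
\item[(b)] If $\xi\le c\gamma^4/d$, then $\varepsilon_n^2\ge cd/n$ for some integer $n\in[d,d/\gamma^2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $0<\rho\le\min(\gamma,b)/6$, and let $\sigma_1,\dots,\sigma_d$ be iid signs. Under both hypotheses, $X$ is uniform on the cube points, $Y$ is binary, and $\tilde Y=2Y-1$ has mean $\sigma_j/2$ at $x_j$. Draw $R_j\in\{\ell_j,u_j\}$ independently given $\sigma$, and define the labels as follows:
\[
\begin{array}{lll}
\text{null:}&P(R_j=u_j\mid\sigma)=\frac12+\frac{3\rho\sigma_j}{u_j-\ell_j},&\eta(x_j,Y)=R_j;\\[3pt]
\text{alternative:}&P(R_j=u_j\mid\sigma)=\frac12,&\eta(x_j,Y)=R_j+\rho(2\tilde Y-\sigma_j).
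\end{array}
\]
Replacing $(R_j)$ by a member of $\G$ within $\xi$ changes each sample law by at most $n\xi$ in total variation. After this replacement the first prior is supported on $\mathcal P_0$. The second is supported on laws with $\pi_P\in\G$ and $\Delta=3\rho/4$.

We compare the two mixtures before replacement. They give the same law to $(\sigma,Z_1,\dots,Z_n)$. Given the $Z_i$, labels at different points $x_j$ are independent. Let $N_j$ be the number of observations at $x_j$. If $N_j=1$, then $\E(\sigma_j\mid\tilde Y)=\tilde Y/2$, and both mixtures give the label mean $(\ell_j+u_j)/2+3\rho\tilde Y/2$. Such points contribute nothing.

If $N_j\ge2$, condition also on $\sigma_j$ and compare both label laws with the law for $\rho=0$. Write $L_r$ for the likelihood of these labels under iid $\mathrm{Ber}(r)$ sampling. The likelihood ratio of the null differs from one by
\[
\frac{3\rho}{u_j-\ell_j}\cdot\frac{2|L_{u_j}-L_{\ell_j}|}{L_{u_j}+L_{\ell_j}}
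\le\frac{3\rho}{u_j-\ell_j}\Big|\log\frac{L_{u_j}}{L_{\ell_j}}\Big|\le\frac{3\rho N_j}{b}.
\]
By convexity, the alternative has relative entropy at most $9\rho^2N_j/b^2$ from the same law.

The squared Hellinger distance $\sum(\sqrt p-\sqrt q)^2$ is bounded by both the $\chi^2$ divergence and the relative entropy. Between the two label laws it is therefore at most $36\rho^2N_j^2/b^2\le72\rho^2N_j(N_j-1)/b^2$. It is jointly convex and subadditive over products, and $\sum_j\E N_j(N_j-1)\le n^2/d$.

The mixtures after replacement are thus within $9\rho n/(b\sqrt d)+2n\xi$ in total variation. This is less than $1-2\alpha$ when $n\xi$ is small and $\rho$ is a small multiple of $\min(\gamma,\sqrt d/n)$. Hence $\delta_n\ge3\rho/4$.

(b) Put $W=\sum_j(u_j-\ell_j)^{-2}\in[d,d/\gamma^2]$. Take $\mu\{x_j\}=(u_j-\ell_j)^{-2}/W$ and $n=\lfloor W\rfloor$. Sample laws at neighboring vertices of the exact cube have relative entropy at most $2/b$. Assouad's lemma and the Bretagnolle--Huber inequality give average risk at least $e^{-2/b}d/(16W)$.

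We may assume $\hat\pi\in[0,1]$. Replacing the vertices by members of $\G$ then changes the risk by at most $(n+2)\xi\le3c\gamma^2\le3cd/W$. The claim follows for small $c$.
\end{proof}

\subsection{Balancing weights}

\begin{lemma}\label{lem:transfer}
Let $\mathcal K=\F-\F$, and suppose that $\fat_{\mathcal K}(\gamma/2)\le K/\gamma^2$ for all $\gamma>0$. For disjoint blocks $I,J$ of $m$ iid covariates,
\[
\E\sup_{h\in\mathcal K}\Big\{\sum_{i\in I}|h(X_i)|-8\sum_{j\in J}|h(X_j)|\Big\}\le C\sqrt{Km},
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Condition on the $2m$ covariates and pair $I$ with $J$. By exchangeability, we may assign the two members of each pair to the blocks at random. Put $\gamma_k=2^k\sqrt{K/m}$ for $k\ge0$.

\emph{Step 1: counting at one scale.}
Each $h$ labels an index $1$ if $h>2\gamma_k$ there, labels it $0$ if $h\le\gamma_k$, and leaves it unlabeled otherwise. A set of indices on which all binary patterns occur has size at most $m4^{-k}$. We complete these partial labelings by the method of \cite{AHHM}.

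For a family $V$ of partial labelings, let $t(V)$ count the sets on which it realizes all patterns, including the empty set if $V\ne\emptyset$. If $V_0,V_1$ are its members with labels $0,1$ at a given index, then $t(V)\ge t(V_0)+t(V_1)$, as in Lemma~\ref{lem:cube}.

To complete a labeling, start with the full family and scan the indices in a fixed order. At each index predict the label $a$ maximizing $t(V_a)$, with ties resolved as $0$. If the labeling has the opposite label, record the index, correct the prediction, and replace $V$ by $V_{1-a}$. Each record at least halves $t(V)$, and the labeling remains in $V$.

The bound $\sum_{i\le x}\binom{2m}{i}\le(2em/x)^x$, valid for $0<x\le2m$, shows that there are at most $m4^{-k}(2k+3)$ records. The recorded set determines the completion. Applying the bound again, or the trivial bound $2^{2m}$ when $k=0$, the family $\mathcal C_k$ of completions satisfies
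\[
\log|\mathcal C_k|\le m4^{-k}(2k+3)^2.
\]

\emph{Step 2: comparing the blocks.}
Let $M_k=\max_{\omega\in\mathcal C_k}(\sum_I\omega_i-2\sum_J\omega_j)$. It is nonnegative because $0\in\mathcal K$. For fixed $\omega$, a pair contributes $0$, or $-1$, or a variable uniform on $\{1,-2\}$. Each such contribution $\zeta$ has $\E(3/2)^\zeta\le1$. Hence $\E M_k\le\log|\mathcal C_k|/\log(3/2)$. By construction, every $h$ satisfies
\[
\#\{i\in I:h(X_i)>2\gamma_k\}\le2\,\#\{j\in J:h(X_j)>\gamma_k\}+M_k .
\]

\emph{Step 3: summing over scales.}
For $t\ge0$,
\[
t\le2\gamma_0+\sum_k2\gamma_k\mathbf 1\{t>2\gamma_k\},
\qquad\sum_k\gamma_k\mathbf 1\{t>\gamma_k\}\le2t.
\]
Apply these inequalities to the positive parts of $h$ and $-h$, both of which lie in $\mathcal K$ before taking positive parts. The supremum in the lemma is then at most $4m\gamma_0+4\sum_k\gamma_kM_k$. Its expectation is at most $Cm\gamma_0\sum_k2^{-k}(2k+3)^2$, and the series converges.
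\end{proof}

\begin{lemma}\label{lem:error}
If $\pi_P=\psi\circ f$ with $f\in\F$, then, for a constant $C$ depending only on $\psi$,
\[
\E|\hat\Delta-\Delta(P)|\le C\Big[m^{-1/2}+\E\|\hat f-f\|_{L^2(\mu)}^2
+\frac1m\E\sup_{h\in\F-\F}\Big\{\sum_I|h(X_i)|-8\sum_J|h(X_j)|\Big\}\Big].
\]
For the identity link the middle term is absent, and $P\{\hat\Delta-\Delta(P)>B(v)+t\}\le e^{-mt^2/34}$ for all $t>0$.
\end{lemma}

\begin{proof}
Taylor expansion gives
\[
\tilde A_i=(f-f_0)(X_i)+\frac{A_i-\pi_P(X_i)}{\psi'(\hat f(X_i))}+O\{(\hat f-f)^2(X_i)\},
\]
with no remainder for the identity link. Since the weights are bounded, the remainders produce the middle term. The second summand contributes
\[
\frac1m\sum_IY_i\{A_i-\pi_P(X_i)\}-\frac1m\sum_Jv_j\frac{A_j-\pi_P(X_j)}{\psi'(\hat f(X_j))}
\]
to $\hat\Delta$. The first average has mean $\Delta(P)$. The second has conditionally independent centered terms, because $v$ uses only covariates from block $J$. Both have variance $O(1/m)$. For the identity link their terms have ranges at most $2$ and $8$, and Hoeffding's lemma gives the tail bound.

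The first summand contributes at most $B(v)$ in absolute value. The closure of the restriction of $\F-\F$ to the sample is compact and convex, so the minimax theorem yields
\[
mB(v)=\sup_h\Big\{\sum_Iw_ih(X_i)-8L\sum_J|h(X_j)|\Big\}.
\]
The bound $|w_i|\le L$ completes the proof.
\end{proof}

\section{Proofs of main results}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Attainment is part of Lemma~\ref{lem:band}, and it gives the equivalence in (c). Let $Q=Q_\nu$ attain \eqref{eq:dual}. If $D(P)=0$, then $P=Q$, and Lemma~\ref{lem:mix} completes (c).

For (b), we use the classical change of measure \cite{Bah}. Suppose $D=D(P)<\infty$, and let $\lambda_n$ be the log likelihood ratio of $P^n$ to $Q^n$. By Lemma~\ref{lem:mix}, $U_n'$ is valid under $Q$. Thus, for $t>0$,
\[
P\{U_n'\le e^{-n(D+2t)},\ \lambda_n\le n(D+t)\}\le e^{-nt}.
\]
Since $\lambda_n/n\to D$ almost surely, the Borel--Cantelli lemma proves (b).

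For (a), under a null law with propensity $\pi$, each product in \eqref{eq:E} evaluated at $\pi$ has mean one. Hence $\E E_n\le1$, and $U_n$ is valid by Markov's inequality. In view of (b), it remains to show $\liminf n^{-1}\log E_n\ge D(P)$.

Work on the almost sure event of Lemma~\ref{lem:compact}, intersected with the event that the strong law holds for each $As_j(Z)$. Let $D'$ be a real number exceeding $\liminf n^{-1}\log E_n$, and write $\Lambda(r,s)=\log(1-r+re^s)$. Along a subsequence there are $\pi_n\in\G$ such that
\[
\frac1n\sum_i\big[A_is_j(Z_i)-\Lambda\{\pi_n(X_i),s_j(Z_i)\}\big]\le D'+\frac{j\log2}{n}\qquad(j\le n).
\]
Pass to a further subsequence along which $\nu_n\to\nu\in\N$, and put $\bar r=\E_\nu(R\mid Z)$. The function $\Lambda(r,s_j(z))$ is bounded, continuous, and concave in $r$. Taking limits and applying Jensen's inequality gives
\[
\E\{\eta s_j-\Lambda(\bar r,s_j)\}\le D'\qquad\text{for all }j.
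\]
Since $\Lambda$ is $1$-Lipschitz in $s$, this extends to all bounded Borel scores. The nonnegative functions $\max_{|s|\le M}\{\eta s-\Lambda(\bar r,s)\}$ increase to $\kl(\eta,\bar r)$ as $M\to\infty$. Monotone convergence gives $\KL(P\|Q_\nu)\le D'$. Hence $D(P)\le D'$, by \eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gc}]
(a) Let $S_n=\sup_\pi|n^{-1}\sum_i\sigma_i\pi(X_i)|$, with iid signs. By symmetrization and desymmetrization \cite[Section 2.3]{VW}, $\G$ is $\mu$-Glivenko--Cantelli exactly when $\E S_n\to0$.

If all shattered bands are degenerate, apply Lemma~\ref{lem:compact} with response $\sigma$. By Lemma~\ref{lem:band}, every limit has $R$ equal to a function of $X$. Thus $\E(\sigma R)=0$, and $S_n\to0$ almost surely. Conversely, any shattered band gives $\liminf S_n\ge\E(u-\ell)/2$. So the Glivenko--Cantelli property is equivalent to degeneracy of all shattered bands, which is a form of Talagrand's criterion \cite{Tal}.

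For a degenerate band $(h,h)$,
\[
\E\kl(\eta,h)=I(A;Y\mid X)+\E\kl(\pi_P,h).
\]
If all shattered bands are degenerate, then $D(P)\ge I(A;Y\mid X)$, with equality when $\pi_P\in\G$. This is positive whenever $H_0$ fails. If some band is nondegenerate, let $Y$ take two equally likely values independently of $X$, and let $\eta$ be $\ell$ or $u$ accordingly. This law violates $H_0$ and has $D(P)=0$.

(b) Suppose (iii) holds, $\pi_P=\pi$ and $D(P)=0$. Some shattered band contains $\eta$, and hence contains $\pi=\E(\eta\mid X)$. By (iii), $\pi$ is almost everywhere an endpoint, which forces $\eta=\pi$. This proves (i). If a band violates (iii), take $\eta=\pi\pm\min(\pi-\ell,u-\pi)$, with the sign given by a fair binary response independent of $X$. This law violates (i).

Next we show that (ii) implies (iii). If a band violates (iii), Lemma~\ref{lem:band} gives $\nu\in\N$ with $\E(R\mid Z)=\pi(X)$ and $\E|R-\pi(X)|>0$. Under $Q_\nu$, the pair $(X,A)$ has the law given by $(\mu,\pi)$. Letting $M\to\infty$ in Lemma~\ref{lem:mix}, any certified fit satisfies $n^{-1}\sum_i|\hat\pi_i-R_i|\le\hat e_n$ with probability at least $1-\alpha$. The same holds with $\pi(X_i)$ in place of $R_i$. Hence $2\hat e_n\ge n^{-1}\sum_i|R_i-\pi(X_i)|$ with probability at least $1-2\alpha$, and (ii) fails.

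Finally, assume (iii). Take nonzero bounded continuous functions $t_j$ on $\mathcal X$ that are dense in $L^1$ of every law. Let $\mathcal S_n$ be the set of $\pi'\in\G$ with
\[
\Big|\frac1n\sum_i\{A_i-\pi'(X_i)\}t_j(X_i)\Big|<\|t_j\|_\infty\sqrt{\frac{\log(2^{j+1}/\alpha)}{2n}}\qquad(j\le n).
\]
By Hoeffding's inequality, it contains the true propensity with probability at least $1-\alpha$ whenever that propensity is in $\G$. Use its first member in $\G_0$ as the fit, and its empirical $L^1$ diameter as $\hat e_n$. If it is empty, return zeros. This is a certified fit.

Under $(\mu,\pi)$, apply Lemma~\ref{lem:compact} with response $Y=\pi(X)$ to any sequence $\pi_n\in\mathcal S_n$. Every limit has $\E[\{R-\pi(X)\}t_j(X)]=0$ for all $j$, so $\E(R\mid X)=\pi(X)$. Lemma~\ref{lem:band} and (iii) force $R=\pi(X)$. Since $|r-y|$ is bounded and continuous, $n^{-1}\sum_i|\pi_n(X_i)-\pi(X_i)|\to0$. Therefore $\hat e_n\to0$ almost surely.
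\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
\emph{The conditions on $\fat$ are sufficient.}
Suppose an estimator has $\E|\hat\Delta-\Delta(P)|\le e_n$ whenever $\pi_P\in\G$. Rejecting when $\hat\Delta>e_n/\alpha$ shows, by Markov's inequality, that $\delta_n\le2e_n/\alpha$.

For a general model, use the identity link and $\F=\operatorname{conv}\G$. Symmetrization and contraction bound the last term of Lemma~\ref{lem:error} by $C\mathfrak R_m$, since convex hulls do not change Rademacher averages. Thus
\begin{equation}\label{eq:rad}
\delta_n\le C(m^{-1/2}+\mathfrak R_m).
\end{equation}
By (F1) and (F4), $\mathfrak R_n\to0$ if $\fat$ is finite at all scales, and $\mathfrak R_n=\tilde O(n^{-1/2})$ if $\fat(\gamma)=\tilde O(\gamma^{-2})$. With \eqref{eq:rad} and (F4), this proves sufficiency in (a) and (b).

For (c), (F2) gives $\mathcal H(\gamma)=O(\gamma^{-2})$, and (F3) gives $\varepsilon_n^2=O(n^{-1/2})$. Clip the corresponding estimator to the range of $\psi$, and let $\hat f=\psi^{-1}(\hat\pi)$. Since $\psi^{-1}$ is Lipschitz, $\E\|\hat f-f\|^2_{L^2(\mu)}=O(n^{-1/2})$. For the same reason $\F$, and hence $\F-\F$, has uniform entropy $O(\gamma^{-2})$. By (F1), Lemma~\ref{lem:transfer} applies. All three terms in Lemma~\ref{lem:error} are therefore $O(n^{-1/2})$, uniformly in $P$.

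\emph{The conditions on $\fat$ are necessary.}
Let $d$ be an integer with $1\le d\le\fat(\gamma)$. Apply Lemma~\ref{lem:cube}(b) with $q=\lceil d/(c\gamma^4)\rceil$, where $c$ is from Lemma~\ref{lem:lower}. This gives a cube of dimension
\[
d'\ge c'd/\log^2(2d/\gamma)-1 .
\]
If $d'\ge1$, Lemma~\ref{lem:lower}(b) applies to it, and Lemma~\ref{lem:lower}(a) applies for all $n\le d/\gamma^2$. If $\G$ is convex up to a link, we may take $d'=d$.

If $\fat(\gamma)=\infty$, let $d\to\infty$. We obtain $\delta_n\ge c\gamma$ for every $n$, and $\varepsilon_n^2\ge c\gamma^2$ for arbitrarily large $n$. This proves (a).

Otherwise take $d=\fat(\gamma)$. Use $n=\lfloor\sqrt{d'}/\gamma\rfloor$ in part (a) of Lemma~\ref{lem:lower}, and the sample size supplied by part (b). These give
\[
\max_{n\le d/\gamma^2}\sqrt n\,\delta_n\ge c''(\gamma^2d')^{1/4},
\qquad
\max_{n\le d/\gamma^2}\sqrt n\,\varepsilon_n^2\ge c''(\gamma^2d')^{1/2},
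\]
and both bounds are trivial if $d'=0$. In (c), either rate assumption therefore bounds $\gamma^2d$ by a constant. In (b), either assumption gives $d\le C\gamma^{-2}\log^C(2d/\gamma)$, which implies $d=\tilde O(\gamma^{-2})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Let $N_k=\lceil e^{4^k}\rceil$ and $\mathcal X=\prod_{k\ge2}\{\pm1\}^{N_k}$. Let $\G$ consist of the functions $(1+F_j)/2$, where
\[
F_j(x)=\sum_{k\in S}2^{-k}x_{k,j_k},
\]
$S\subset\{2,3,\dots\}$ is finite and possibly empty, and $1\le j_k\le N_k$. This class is countable, with values in $[1/4,3/4]$. Truncating the sums shows that $\mathcal H(\gamma)=O(\gamma^{-2})$. Hence $\varepsilon_n=O(n^{-1/4})$ by (F3), and $\delta_n=O(n^{-1/2}\log n)$ by (F4) and \eqref{eq:rad}.

For the lower bound, take
\[
S=\{k:\sqrt5\,n^{1/4}\le2^k\le\sqrt n\},\qquad\tau_k=\frac{2^k}{5\sqrt n},\qquad\kappa=\sum_{k\in S}2^{-k}\tau_k\asymp\frac{\log n}{\sqrt n}.
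\]
Then $2^{-k}\le\tau_k$ on $S$, and $\sum_S\tau_k\le2/5$. Put $G_j(x)=\sum_S\tau_kx_{k,j_k}$. Let $Y$ be binary, and write $a=2A-1$ and $y=2Y-1$. Relative to the uniform law of $(x,a,y)$, define the densities
\[
p_j=(1+aF_j)(1+yG_j),\qquad p_*=1+\kappa ay .
\]
Each $p_j$ is a null. The law $p_*$ has propensity $1/2\in\G$ and $\Delta=\kappa/4$, and $p_*\ge1/2$.

For fixed $(a,y)$, the difference $p_j-p_*$ is a multilinear polynomial in $x$ with no constant term. Its linear coefficients are at most $2\tau_k$ in absolute value, and its quadratic coefficients are at most $2\tau_k\tau_l$. Put $T=\sum_{k:j_k=j_k'}\tau_k^2\le1$. Orthogonality of the monomials gives
\[
\int\frac{p_jp_{j'}}{p_*}\le1+2(4T+2T^2)\le e^{12T}.
\]
Choose the $j_k$ independently and uniformly. The $\chi^2$ divergence of the resulting mixture of samples from $p_*^{\otimes n}$ satisfies
\[
1+\chi^2\le\prod_{k\in S}\big(1+N_k^{-1}e^{12n\tau_k^2}\big)\le\prod_{k\in S}\big(1+e^{-4^k/2}\big)\to1 .
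\]
Thus $\delta_n\ge\kappa/4$ for all large $n$.
\end{proof}

\end{document}
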